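# Size and Accuracy of Micro–Macro Transformations of Railway Corridors

Claude

*Autonomous unpublished manuscript*

**Abstract** *Cumulative rounding* replaces a time unit $\delta$ by $\Delta=k\delta$ and overestimates each route by less than $\Delta$. If the optimizer may choose the routes, the macroscopic network has to remember the time lost so far, for which it uses $k$ copies of each station. This cancels the saving of the coarser unit. We study how much accuracy is possible with $w$ copies per station, for time-invariant networks that represent all routes of a corridor with $L$ sections. On some double-track corridors, every route-wise optimal network needs $w>k-2k^2/L$. For corridors with a fixed number $d\ge2$ of parallel tracks, whose running times are independent and uniform modulo $\Delta$, we prove that the smallest error without underestimation is, with high probability,
$$(d-1+o(1))\,L\Delta\,\frac{\ln\ln w}{w\ln w}$$
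as $w$, $k/w$ and $L/(w\ln w)$ tend to infinity.

## 1 Introduction

Scheduling problems on railway networks are commonly solved on time-expanded graphs, whose size is inversely proportional to the time unit. A *micro–macro transformation* shrinks these graphs by passing from a microscopic unit $\delta$ to a macroscopic unit $\Delta=k\delta$, and it has to round the running times in the process. The *cumulative rounding* of Schlechte et al. [10] does so by carrying the lost time along each route. Blanco and Schlechte [2] prove that this method is *route-wise optimal* and *locally optimal*: no route is underestimated, and no route or subroute is overestimated by $\Delta$ or more. They also show that no strategy with both properties is optimal for the makespan of all trains.

These guarantees have a cost that is not measured in [2]. The rounded time of a track depends on the tracks used before it. This is harmless for a short list of prescribed routes. However, a line on which trains can change tracks at every station has exponentially many routes. To offer all of them to the optimizer, one splits each station into $k$ copies, one for each value of the lost time. The time-expanded graph is then as large as the microscopic one. We ask whether a better rounding strategy avoids this, and what error must be accepted with only $w<k$ copies.

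Related questions have been considered in several areas. In [6, 7], each edge of a graph receives a single rounded length, which corresponds to $w=1$, and the aim is to preserve shortest paths. In [3], each node of a service network receives its own set of time points, and [8] computes smallest such sets that remove given conflicts. Closest to our lower bounds is the work of Wang [11] on the width of branching programs that count approximately, which builds on the interval labels of [1]. Our Lemma 2 and Theorem 1 adapt Wang's potential function and counting argument to periodic time. That argument uses that all increments are equal. Our main result concerns unrelated running times, for which the corresponding bound turns out to be false. We are not aware of earlier bounds for this case.

In Sect. 2 we define macroscopic networks and reduce all of them to a variant of cumulative rounding. In Sect. 3 we show that route-wise optimality may need almost $k$ copies, and that the worst-case error on long corridors has order $L\Delta/w$ for $w\le k/2$, where $L$ is the number of sections. Sections 4 and 5 contain the main result, a lower bound and a matching strategy for long corridors with $d$ parallel tracks and random running times. For fixed $d$ and $1\ll w\ll k$, the optimal error is smaller than $L\Delta/w$ by a factor asymptotic to $\ln w/((d-1)\ln\ln w)$.

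## 2 Our Setting

We measure time in units of $\delta$, so $\delta=1$ and $\Delta=k$. A *corridor* has stations $0,\dots,L$. Section $i$ joins stations $i-1$ and $i$ and consists of $d\ge2$ parallel tracks with integer running times $t_{i,0},\dots,t_{i,d-1}\ge k$. A *route* chooses one track in each section.

A *macroscopic network* is a layered digraph whose layer $i$ consists of $w_i$ copies of station $i$. Each arc leads from some layer $i-1$ to layer $i$, represents one track of section $i$, and has a fixed running time in $\Delta\mathbb Z$. Every route must be represented by at least one path from layer $0$ to layer $L$. The rounding of a track may thus depend on both earlier and later tracks. We judge a network by two criteria:

1. **Size**: This is the average number of copies, $(w_0+\dots+w_{L-1})/L$. For size $w$, the time-expanded graph has $k/w$ times fewer nodes per station than the microscopic one.
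2. **Error**: The error of a path is its macroscopic time minus its microscopic time. The error of a route is that of its fastest representing path. We require that no route has negative error, and the error of the network is the largest error of a route.

For an integer $1\le w\le k$, let $E(w)$ be the smallest error of a network of size at most $w$. Route-wise optimality in the sense of [2] means that the error is less than $\Delta$.

We keep all stations and only round running times. Headways play no role. Indeed, a single train that requests the worst route already turns the error of the network into an error in the optimal makespan.

A *grid* is a nonempty set $A\subseteq\mathbb Z$ with $A+k=A$. Its size is the number of its residues modulo $k$. Let $\lceil x\rceil_A$ be the smallest element of $A$ that is at least $x$. Given grids $A_0,\dots,A_L$, a departure time $x\in\mathbb Z$ and a route with running times $t_1,\dots,t_L$, put
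$$c_0=\lceil x\rceil_{A_0},\qquad c_i=\lceil c_{i-1}+t_i\rceil_{A_i}.$$
The *lost time* at station $i$ is $c_i-x-(t_1+\dots+t_i)$. It is nonnegative and nondecreasing in $i$. The *loss* $D$ of the grids is the maximum lost time over all routes and departure times. By induction, for any $a_i\in A_i$ we have
$$a_0\ge x\ \text{ and }\ a_i\ge a_{i-1}+t_i\ \text{ for all } i\ge 1\quad\Longrightarrow\quad c_i\le a_i\ \text{ for all } i. \tag{1}$$

**Lemma 1**

(a) *A network with layer sizes $w_i$ and error $E$ yields grids of sizes at most $w_i$ and loss $D<E+\Delta$.*

(b) *Grids of sizes $w_i$ and loss $D$ that all contain $0$ yield a network with layer sizes at most $w_i$ and error less than $D+\Delta$. In this network, every running time is rounded up or down to an adjacent multiple of $\Delta$, and every subpath has absolute error less than $D+\Delta$.*

*Proof* (a) Delete the copies that cannot be reached from layer $0$. For a copy $v$, let $p(v)$ be the smallest error of a path from layer $0$ to $v$. Let $A_i$ be the union of the sets $-p(v)+k\mathbb Z$ over all $v$ in layer $i$.

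Fix a route and a departure time $x$. Let $v_0,\dots,v_L$ be a fastest representing path, with arc times $T_1,\dots,T_L$, and define
$$a_i=\lceil x\rceil_{k\mathbb Z}+T_1+\dots+T_i-p(v_i)\in A_i .$$
Since $p(v_0)=0$ and $p(v_i)\le p(v_{i-1})+T_i-t_i$, the hypothesis of (1) holds. No route is underestimated, so $p(v_L)\ge0$. Hence $c_L\le a_L<x+\Delta+\sum_i t_i+E$.

(b) Layer $0$ consists of the residue $0$, and layer $i\ge1$ consists of the residues of $A_i$. For a residue $a$ in layer $i-1$ and a track of time $t$ in section $i$, put $a'=\lceil a+t\rceil_{A_i}$. Add an arc from $a$ to $a'\bmod k$ with time $\lceil a'\rceil_{k\mathbb Z}-\lceil a\rceil_{k\mathbb Z}$. Finally, delete unreachable copies.

As $k\mathbb Z\subseteq A_i$, the arc time equals $\lceil a+t\rceil_{k\mathbb Z}-\lceil a\rceil_{k\mathbb Z}$, which differs from $t$ by less than $\Delta$. A path from layer $0$ to layer $i$ has time $\lceil c_i\rceil_{k\mathbb Z}$, where $x=0$, so its error lies in $[0,D+\Delta)$. The error of any subpath is a difference of two such errors. □

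If route errors in $[-E,E]$ are allowed, the proof of (a) gives $D<2E+\Delta$. Permitting underestimation therefore at most halves the lower bounds on the error below.

The grids $A_i=\mathbb Z$ have loss zero, and (b) turns them into cumulative rounding. The obvious way to save copies is to store the lost time with precision $\Delta/w$, that is, to take $A_i=\{\lfloor jk/w\rfloor: j\in\mathbb Z\}$. Less than $\Delta/w$ is lost at each station, so on every corridor
$$E(w)\le \frac{L\Delta}{w}+2\Delta. \tag{2}$$

## 3 A Worst-Case Instance

Fix grids of sizes at most $w_i$ and loss $D$. Following the idea of [11], let $g_i(x)$ be the largest lost time at station $i$ among all routes and departure times whose *microscopic* arrival time at station $i$ is $x$.

**Lemma 2** *The function $g_i$ has period $k$ and satisfies $0\le g_i\le D$. Moreover:*

(a) *$g_i(x+t_{i,j})\ge g_{i-1}(x)$ for every track $j$ of section $i$.*

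(b) *The function $h_i(x)=x+g_i(x)$ is nondecreasing and takes values in $A_i$. In particular, $g_i(x+u)\ge g_i(x)-u$ for $u\ge0$.*

(c) *On $\mathbb Z_k$, the function $g_i$ takes each value at most $w_i$ times.*

*Proof* The bounds and (a) hold because the lost time never decreases along a route. For a fixed route, consider $c_i$ as a function of the microscopic arrival time $x$. This function is nondecreasing, takes values in $A_i$, and increases by $k$ when $x$ does. Since $h_i$ is the maximum of these functions, periodicity and (b) follow. Finally, $g_i(x)=y$ implies $x\in A_i-y$, which gives (c). □

**Theorem 1** *Let every section have two tracks, with running times $k$ and $k+u$ for an integer $u\ge1$. Then every network of size at most $w$, where $w$ may be any real number, has error greater than*
$$Lu\Bigl(1-\frac{uw}{k}\Bigr)-\Delta .$$

*Proof* Take the grids of Lemma 1(a). By Lemma 2(b), $h_i$ increases at no more than $w_i$ of the $k$ unit steps in a period. Hence at least $k-uw_i$ residues $x$ satisfy $h_i(x-u)=h_i(x)$, that is, $g_i(x-u)=g_i(x)+u$. By Lemma 2(a),
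$$g_{i+1}(x)\ge\max\{g_i(x),\,g_i(x-u)\}.$$
The mean of $g_{i+1}$ on $\mathbb Z_k$ therefore exceeds that of $g_i$ by at least $u(1-uw_i/k)$. Summing over $i=0,\dots,L-1$ gives $D\ge Lu(1-uw/k)$. □

**Corollary 1** *For all $k$ and $L$, there is a double-track corridor on which every route-wise optimal network has size greater than $k-2k^2/L$. For every $w\le k/2$, there is one with $E(w)>\frac{3}{16}L\Delta/w-\Delta$.*

*Proof* For $u=1$, an error below $\Delta$ implies $L(1-w/k)<2k$. For $u=\lfloor k/(2w)\rfloor$, the number $y=uw/k$ lies in $[1/4,1/2]$, so $y(1-y)\ge3/16$. □

Thus, on long corridors, the size of cumulative rounding cannot be improved in the worst case by any constant factor.

## 4 Typical Instances

The previous instance is tailored to $w$ and repeats a single section. We now consider *random corridors*, in which the residues $t_{i,j}\bmod k$ are independent and uniform. The network may be designed with full knowledge of all running times.

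The *differences* of section $i$ are the residues $t_{i,j}-t_{i,0}\in\mathbb Z_k$ for $1\le j<d$. All differences are independent and uniform. Define $\tau\ge1$ by
$$\tau^{(d-1)\tau}=w .$$
We will show that about $\Delta/w$ must be lost in every $\tau$ sections. The idea is that $g_i$ spreads over about $k/w$ values by Lemma 2(c), and that the route choices in slightly more than $\tau$ sections carry its large values to almost all residues.

Let $\|\theta\|$ be the distance from $\theta$ to the nearest integer, and let $e(\theta)=\exp(2\pi\mathrm i\theta)$. For $0<\varepsilon\le1/12$ and an integer $\ell\ge1$, put
$$n=(d-1)\ell,\qquad \eta=\frac{4}{\varepsilon^3\ell},\qquad M=\frac{4w}{\varepsilon^2},\qquad U=\Bigl\lceil\frac{\varepsilon k}{w}\Bigr\rceil,\qquad I=\{0,\dots,U-1\}.$$
A *window* consists of $\ell$ consecutive sections and has $n$ differences. We call it *mixing* if, for every integer $m$ with $1\le m<M$ and $m\le k/2$, at least $2\varepsilon n$ of its differences $\alpha$ satisfy $\|m\alpha/k\|\ge\eta$.

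The next lemma is an isoperimetric statement for a Cayley graph of $\mathbb Z_k$; see [9] for related questions on random Cayley graphs. In our situation each section can be used only once.

**Lemma 3** *Let $S\subseteq\mathbb Z_k$ be the set of sums that take at most one difference from each section of a mixing window. Then every $B\subseteq\mathbb Z_k$ with $|B|\ge\varepsilon k$ satisfies $|B+I+S|\ge(1-\varepsilon)k$.*

*Proof* We begin with an inequality for an arbitrary set $C\subseteq\mathbb Z_k$ of density $\mu$. Put $\psi(z)=|C\,\triangle\,(C+z)|/k$ and
$$b_m=\Bigl|\frac1k\sum_{x\in C}e(-mx/k)\Bigr|^2\qquad(-k/2<m\le k/2).$$
By Parseval's identity,
$$\sum_{m\ne0}b_m=\mu(1-\mu),\qquad \psi(z)=\sum_m b_m\,|1-e(mz/k)|^2 .$$
Let $\beta>0$ and $J=\lceil1/\beta\rceil$. If $\|\theta\|\ge\beta$, then $|\sum_{j=0}^{J-1}e(j\theta)|\le1/(2\beta)\le J/2$. The average of $|1-e(j\theta)|^2$ over $0\le j<J$ is then at least $1$. On the other hand, the triangle inequality gives $\psi(jz)\le j\psi(z)$, so the average of $\psi(jz)$ is at most $(J-1)\psi(z)/2\le\psi(z)/(2\beta)$. Therefore
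$$\psi(z)\ \ge\ 2\beta\sum_{m:\ \|mz/k\|\ge\beta}b_m . \tag{3}$$

Now suppose that $|B+I+S|<(1-\varepsilon)k$. Starting from $C=B+I$, we repeatedly choose a difference $\alpha$ from a section not used before and replace $C$ by $C\cup(C+\alpha)$. Since addition is commutative, $C$ stays inside $B+I+S$ in whichever order the sections are used. Its density thus stays in $[\varepsilon,1-\varepsilon]$, and $\mu(1-\mu)\ge\varepsilon/2$.

The set $C$ is always a union of translates of $I$, so it consists of at most $k/U$ cyclic intervals. Hence $\psi(1)\le2/U\le2w/(\varepsilon k)$. Applying (3) with $z=1$ and $\beta=M/k$ gives $\sum_{|m|\ge M}b_m\le w/(\varepsilon M)=\varepsilon/4$. Consequently,
$$\sum_{0<|m|<M}b_m\ge\varepsilon/4 .$$

Assume that fewer than $\varepsilon\ell$ sections have been used. They contain fewer than $\varepsilon n$ differences. As the window is mixing, each $m$ in the last sum satisfies $\|m\alpha/k\|\ge\eta$ for at least $\varepsilon n$ differences $\alpha$ of unused sections. Summing (3) with $\beta=\eta$ over all differences of unused sections, we obtain
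$$\sum_\alpha\psi(\alpha)\ge2\eta\cdot\varepsilon n\cdot\varepsilon/4 .$$
There are at most $n$ terms, so some $\alpha$ has $\psi(\alpha)\ge\eta\varepsilon^2/2$. Choosing it increases the density of $C$ by $\psi(\alpha)/2\ge1/(\varepsilon\ell)$. After $\lceil\varepsilon\ell\rceil$ such steps the density exceeds $1$, a contradiction. □

**Lemma 4** *There is an $\ell_0$, depending only on $\varepsilon$, such that for $\ell\ge\max\{\ell_0,\ \tau/(1-3\varepsilon)\}$ each window of a random corridor is mixing with probability at least $1-\varepsilon^2$.*

*Proof* We may assume $3\eta\le1$. Fix $1\le m\le k/2$ and let $r=k/\gcd(m,k)\ge2$. Modulo $1$, the number $m\alpha/k$ is uniform on the multiples of $1/r$. The condition for $m$ fails if more than $(1-2\varepsilon)n$ differences have $\|m\alpha/k\|<\eta$.

If $r\le1/\eta$, each difference has this property with probability $1/r\le1/2$. Since $1-2\varepsilon\ge5/6$, Hoeffding's inequality bounds the failure probability by $\exp(-2n/9)$. There are at most $\ell^2$ such $m$, because $m/k$ is then a fraction with denominator at most $1/\eta\le\ell$.

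If $r>1/\eta$, each difference has the property with probability at most $2\eta+1/r\le3\eta$. The failure probability is then at most $2^n(3\eta)^{(1-2\varepsilon)n}$.

The assumption on $\ell$ gives $w=\tau^{(d-1)\tau}\le\ell^{(1-3\varepsilon)n}$. By the union bound, the window fails to be mixing with probability at most
$$\ell^2\exp(-2n/9)+\frac{4w}{\varepsilon^2}\,2^n\Bigl(\frac{12}{\varepsilon^3\ell}\Bigr)^{(1-2\varepsilon)n}\ \le\ \ell^2\exp(-2n/9)+\frac4{\varepsilon^2}\Bigl(\frac{24}{\varepsilon^3\ell^{\varepsilon}}\Bigr)^{n}.$$
As $n\ge\ell$, this tends to $0$ for $\ell\to\infty$, uniformly in $d$, $k$ and $w$. □

**Theorem 2** *For every $0<\gamma<1$ there is a $K$ such that, for all $d\ge2$, $1\le w\le k$ and $L\ge K\tau$, a random corridor satisfies*
$$E(w)\ \ge\ \Bigl((1-\gamma)\frac{\Delta}{w}-\delta\Bigr)\frac{L}{\tau+K}-\Delta$$
*with probability at least $1-\gamma$.*

*Proof* Let $\varepsilon=\gamma/12$, $\ell=\lceil\max\{\ell_0,\tau/(1-3\varepsilon)\}\rceil$ and $K=(\ell_0+3)/\varepsilon$. Then $\ell\le\varepsilon L$ and $(1-3\varepsilon)\ell\le\tau+K$.

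Let $G$ be the set of indices $0\le i\le L-\ell$ for which sections $i+1,\dots,i+\ell$ form a mixing window. By Lemma 4 and Markov's inequality, with probability at least $1-\varepsilon$ at most $\varepsilon L$ windows are not mixing. In this case $|G|\ge(1-2\varepsilon)L$. Fix such a corridor and any network of size at most $w$, and take the grids of Lemma 1(a).

Let $Q_i$ be the largest integer such that $g_i\ge Q_i$ on at least $(1-\varepsilon)k$ residues. Lemma 2 gives
$$0\le Q_0\le Q_1\le\dots\le Q_L\le D.$$
For $i\in G$, put $s=\lfloor(1-2\varepsilon)k/w_i\rfloor$ and $B=\{x\in\mathbb Z_k: g_i(x)\ge Q_i+s\}$. By Lemma 2(c),
$$|B|\ge(1-\varepsilon)k-sw_i\ge\varepsilon k .$$
By Lemma 2(b), we have $g_i\ge Q_i+s-(U-1)$ on $B+I$. By Lemma 2(a), the same bound holds for $g_{i+\ell}$ on the set
$$B+I+S+(t_{i+1,0}+\dots+t_{i+\ell,0}),$$
where $S$ belongs to the window that starts at station $i$. This set has at least $(1-\varepsilon)k$ elements by Lemma 3. Hence
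$$Q_{i+\ell}-Q_i\ \ge\ s-(U-1)\ \ge\ (1-2\varepsilon)\frac{k}{w_i}-1-\frac{\varepsilon k}{w}.$$

We sum over $i\in G$. Each increment $Q_j-Q_{j-1}$ is counted at most $\ell$ times, so the left-hand sides add up to at most $\ell D$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in G}\frac1{w_i}\ge\frac{|G|^2}{wL}\ge(1-2\varepsilon)^2\frac Lw .$$
It follows that $\ell D\ge L\bigl((1-7\varepsilon)k/w-1\bigr)$, and therefore
$$(\tau+K)D\ \ge\ (1-3\varepsilon)\ell D\ \ge\ L\bigl((1-10\varepsilon)k/w-1\bigr).$$
The error of the network exceeds $D-\Delta$, which proves the claim. □

## 5 A Matching Rounding Strategy

We now show that the loss of $\Delta/w$ per $\tau$ sections can be attained. We cut the corridor into blocks of slightly fewer than $\tau$ sections. In each block, we store the lost time with a precision $\Delta/q$, where $q$ is close to $w$ and all differences of the block are almost multiples of $\Delta/q$. A noticeable amount of time is then lost only between blocks.

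Simplifying weights by simultaneous Diophantine approximation is an idea familiar from Frank and Tardos [5]. Dirichlet's theorem does not suffice for our purpose, because it may return a denominator much smaller than $w$.

**Lemma 5** *Let $0<\varepsilon\le1/12$ and $w\le k$, and let $\tau$ be sufficiently large in terms of $\varepsilon$. Put $\ell=\lfloor(1-\varepsilon)\tau\rfloor$ and $\rho=\varepsilon/\ell$, and fix $\ell$ sections of a random corridor. With probability at least $1-\varepsilon^2/\ell$, there is an integer $q$ with $(1-\varepsilon)w\le q<w$ such that $\|q\alpha/k\|\le\rho$ for all differences $\alpha$ of these sections.*

*Proof* We use the following special case of the Erdős–Turán–Koksma inequality [4, Theorem 1.21]. Let $x_1,\dots,x_N$ be points of $(\mathbb R/\mathbb Z)^s$, where $s\le2$. Suppose that $\sum_j e(\langle h,x_j\rangle)=0$ for all nonzero $h\in\mathbb Z^s$ with entries of absolute value at most $R$. Then the proportion of the points in any box differs from the volume of the box by $O(1/R)$.

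Below, implied constants depend only on $\varepsilon$. Let $n=(d-1)\ell$, $\lambda=\ln w=(d-1)\tau\ln\tau$ and $R=\lceil\lambda^5\rceil$. For large $\tau$, the number $\lambda$ is large and $\ell\le n\le\lambda$. In particular, $n/(R\rho^2)=O(\lambda^{-2})$.

Let $W$ be the set of integers $q\in[(1-\varepsilon)w,w)$ with $aq\not\equiv0\pmod k$ for all $1\le a\le R$. Call $q,q'\in W$ *related* if $aq+bq'\equiv0\pmod k$ for some $(a,b)\ne(0,0)$ with $|a|,|b|\le R$. By the definition of $W$, such a relation has $b\ne0$. A linear congruence with coefficient $b\neq0$ has at most $|b|$ solutions modulo $k$. Since $w\le k$, it follows that $|W|\ge\varepsilon w-1-R^2\ge\varepsilon w/2$, and that each $q\in W$ is related to at most $6R^3$ elements, including itself.

Say that $q$ *fits* if $\|q\alpha/k\|\le\rho$ for all $n$ differences, and put $p=(2\rho)^n$. We apply the quoted inequality to the points $q\alpha/k$ and to the points $(q\alpha/k,\,q'\alpha/k)$, where $\alpha$ runs through $\mathbb Z_k$. For $q\in W$ and for unrelated $q,q'\in W$, respectively, this gives
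$$\Pr[q\text{ fits}]=\bigl(2\rho+O(1/R)\bigr)^n=p\,\bigl(1+O(\lambda^{-2})\bigr),$$
$$\Pr[q\text{ and }q'\text{ fit}]=\bigl(4\rho^2+O(1/R)\bigr)^n=p^2\bigl(1+O(\lambda^{-2})\bigr).$$
The number $X$ of fitting $q\in W$ therefore satisfies
$$\operatorname{Var}X\le O(\lambda^{-2})(\mathbb EX)^2+6R^3\,\mathbb EX .$$
For large $\tau$ we also have
$$\ln(1/p)\le(1-\varepsilon)(d-1)\tau\ln\frac{\tau}{2\varepsilon}\le(1-\varepsilon/2)\lambda ,$$
so $\mathbb EX\ge\varepsilon w^{\varepsilon/2}/4$. Chebyshev's inequality now gives $\Pr[X=0]=O(\lambda^{-2})$. For large $\tau$, this is at most $\varepsilon^2/\lambda\le\varepsilon^2/\ell$. □

**Theorem 3** *For every $0<\gamma<1$ there is a $K$ such that, for all $d\ge2$, $L\ge1$ and $w\le k$ with $\tau\ge K$, a random corridor satisfies*
$$E(w)\le(1+\gamma)\frac{L\Delta}{w\tau}+2\Delta$$
*with probability at least $1-\gamma$. The network attaining this bound has at most $w$ copies of every station, only rounds running times up or down, and obeys the same bound for the absolute error on all subroutes.*

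*Proof* Let $\varepsilon=\gamma/12$, and take $\ell$ and $\rho$ from Lemma 5. For large $K$ we have $\ell\ge(1-2\varepsilon)\tau$. Cut the corridor into blocks of $\ell$ sections, leaving fewer than $\ell$ sections over. We assign station $i$ to the block of section $i$. A block is *good* if it admits a $q$ as in Lemma 5, and *bad* otherwise. By Markov's inequality, with probability at least $1-\varepsilon$ at most $\varepsilon L/\ell$ stations lie in bad blocks. Assume that this is the case.

We first define real sets $\Lambda_i$ and bound the time lost by rounding up to them. Consider a good block with denominator $q$, and let $\sigma=k/q$. Its first station receives the set $\sigma\mathbb Z$, and each further station $i$ receives
$$\Lambda_i=\Lambda_{i-1}+t_{i,0}+\rho\sigma .$$
Less than $\sigma$ is lost at the first station. For a further station $i$, every number $t_{i,j}-t_{i,0}$ is within $\rho\sigma$ of a multiple of $\sigma$. Hence, for $y\in\Lambda_{i-1}$, rounding $y+t_{i,j}$ up to $\Lambda_i$ loses at most $2\rho\sigma$. The whole block thus loses at most
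$$(1+2\rho\ell)\sigma\le\frac{1+2\varepsilon}{1-\varepsilon}\cdot\frac kw\le(1+4\varepsilon)\frac kw .$$

All other stations receive $\Lambda_i=(k/w)\mathbb Z$ and lose less than $k/w$ each. Including station $0$, there are at most $\varepsilon L/\ell+\ell$ of them. Since $\ell\le w$, the total lost time on any route is at most
$$(1+5\varepsilon)\frac{Lk}{w\ell}+k\ \le\ (1+\gamma)\frac{Lk}{w\tau}+k. \tag{4}$$

Now take the grids $A_i=\{\lfloor y\rfloor:y\in\Lambda_i\}\cup k\mathbb Z$. They have size at most $q+1\le w$ in good blocks and at most $w$ elsewhere. Let $y_i\in\Lambda_i$ be the rounded times obtained above for some route and departure time. As running and departure times are integers, the numbers $a_i=\lfloor y_i\rfloor$ satisfy the hypothesis of (1). So (4) bounds the loss of the grids, and Lemma 1(b) completes the proof. □

The strategy is easy to compute, since it suffices to try fewer than $w$ denominators in each block. Combining the two bounds gives our main result.

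**Corollary 2** *Consider random corridors.*

(a) *If $\tau$, $k/w$ and $L/(w\tau)$ tend to infinity, then with probability tending to one*
$$E(w)=(1+o(1))\,\frac{L\Delta}{w\tau}.$$
*For fixed $d$, this equals $(d-1+o(1))\,L\Delta\ln\ln w/(w\ln w)$.*

(b) *There is an absolute constant $C$ such that, for all $d\ge2$, $w\le k/2$ and $L\ge Cw\tau$, the error $E(w)$ is within a factor $C$ of $L\Delta/(w\tau)$ with probability at least $0.9$.*

*Proof* Part (a) follows from Theorems 2 and 3 by letting $\gamma$ tend to $0$. For fixed $d$, the equation $(d-1)\tau\ln\tau=\ln w$ gives $\tau\sim\ln w/((d-1)\ln\ln w)$. For (b), take $\gamma=1/20$. The lower bound follows from Theorem 2, since $\delta\le\Delta/(2w)$ and $\tau+K\le(K+1)\tau$. The upper bound follows from Theorem 3 if $\tau\ge K$, and from (2) otherwise. □

Table 1 collects the bounds. We have determined the leading constant for random corridors, but not for the worst case. Note also that $\tau<2$ whenever $d\ge1+\ln w$. With that many parallel tracks, Corollary 2(b) shows that the obvious method (2) is optimal up to a constant factor even on long random corridors.

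**Table 1** Smallest error of a macroscopic network with $w$ copies per station

| Corridor | Range | Error $E(w)$ |
|---|---|---|
| Any | $w=k$ | less than $\Delta$ [2, 10] |
| Any | $w\le k$ | at most $L\Delta/w+2\Delta$ |
| Worst double-track | $w\le k/2$ | at least $\frac3{16}L\Delta/w-\Delta$ |
| Random, with probability at least $0.9$ | $w\le k/2$, $L\ge Cw\tau$ | $\Theta(L\Delta/(w\tau))$ |
| Random, with probability $1-o(1)$ | $\tau,\ k/w,\ L/(w\tau)\to\infty$ | $(1+o(1))\,L\Delta/(w\tau)$ |
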